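# Fuzzy Systems in Random Environment. Consistency from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landajo (2007) proved that fuzzy systems fitted by least squares or by quantile regression consistently estimate a regression surface and its derivatives up to order $r$. The data are i.i.d., and the noise has a finite second moment (first moment, for quantiles). The target is the unique minimizer of the expected loss over a compact class of $C^r$ functions, the fuzzy systems lie in that class and approximate its elements, and the number of rules diverges in probability. One short proof of both theorems is given here, under the original assumptions. It consists of a Lipschitz inequality, the scalar weak law of large numbers and a finite subcover. It needs no uniform law of large numbers, no envelopes of the loss and no continuity of the population criterion.

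**Keywords:** fuzzy systems, sieve estimation, consistency, least-squares learning, quantile regression.

## 1 Introduction and purpose

Fuzzy systems (FSs) with enough rules can approximate any continuous function on a compact set (e.g., Wang and Mendel, 1992; Kosko, 1994). Whether a good approximant can be *learned* from noisy data is a separate matter. Landajo (2004, 2007) studied it by treating FSs as sieves, in the sense of Grenander (1981). The main results of the 2007 paper state that constrained least squares and quantile fits are consistent in the $C^r$ norm, provided that expert knowledge confines the fit to a compact class and the number of rules diverges. (The full assumptions are listed in Section 4.)

The original proofs check the hypotheses of two lemmas of Newey and Powell (2003), namely a uniform law of large numbers and a consistency result for sieve extremum estimators. We show that neither lemma is needed. Let $R_n$ be the root mean squared residual or, for quantiles, the mean quantile loss. Then the fitted FS $\hat\theta$, the target $\theta^*$ and *any* function $\theta$ in the class satisfy

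$$
\|\hat\theta-\theta\|\;\ge\;R_n(\theta)-R_n(\theta^*)-(\text{approximation error of the FSs at }\theta^*). \tag{1}
$$

The estimator does not appear on the right-hand side. For a fixed $\theta\neq\theta^*$, that side has a positive limit by the ordinary law of large numbers. Hence every wrong function is the center of a ball which $\hat\theta$ avoids with probability tending to one. Finitely many of these balls cover all of the class outside a given neighborhood of $\theta^*$, and this is the whole proof.

Section 2 reviews the existing arguments and credits the ideas we borrow. Section 3 fixes the notation, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Known routes to consistency. A short tour

Three methods are in common use for results of this kind.

- **Uniform convergence** (e.g., Jennrich, 1969; Gallant and Nychka, 1987; Newey, 1991; Newey and Powell, 2003; Chen, 2007). The sample criterion $Q_n$ is shown to be stochastically equicontinuous, and a net then gives uniform convergence to the population criterion $Q$. Continuity of $Q$ and compactness show that its minimum is well separated. A final comparison locates the sieve minimizer. This is the route taken by Landajo (2007).

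- **Wald's method** (Wald, 1949; van der Vaart, 1998, Theorem 5.14; for a recent extension see Reverbel and Segers, 2026). The loss is replaced by its infimum over a small ball. These envelopes must be measurable and suitably integrable, and their expectations are controlled by monotone convergence as the balls shrink. The law of large numbers is then applied to the envelopes of a finite subcover. For a sieve estimator one must also check that $Q_n(\hat\theta)\le Q_n(\theta^*)+o_P(1)$.

- **Epi-convergence** (e.g., Hess, 1996; Schötz, 2020). An almost sure limit theorem is first proved for all parameter values at once, and cluster points of the minimizers are then identified.

The closest of these to our proof is Wald's, and *the use of a finite subcover is his*. Two further ingredients are borrowed. In deterministic optimization it is classical that a poor value of a Lipschitz function excludes the optimizer from a ball of proportional radius (Evtushenko, 1971; Piyavskii, 1972; Shubert, 1972; see also Bouttier *et al.*, 2020). Taking the root of a squared error in order to use the triangle inequality is a standard device in quantization and regression (e.g., Pollard, 1982; Györfi *et al.*, 2002). The Lipschitz bound for the quantile loss and the pointwise laws of large numbers already appear in Landajo (2007).

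Our contribution is to combine these ingredients into (1), which does the work of all the intermediate steps at once. It is a shortening of Wald's argument, and we claim no new principle. Table 1 shows what is saved.

Table 1: What each proof has to establish.

| | Uniform convergence | Wald's method | This paper |
|---|---|---|---|
| Limit theorem | uniform over the class | for envelopes of the loss | for the loss at fixed functions |
| Local control | stochastic equicontinuity | integrable envelopes, monotone convergence | inequality (1) |
| Facts about $Q$ | continuity, separated minimum | unique minimum | unique minimum |
| Sieve with a random number of rules | separate lemma | separate check | inequality (1) |

## 3 The elements of the problem. Fuzzy systems as sieves

- **The parameter space.** $\mathbb X\subset\mathbb R^d$ is compact and convex, with nonempty interior. For an integer $r\ge0$, $\Theta$ is a subset of $C^r(\mathbb X)$, normed by
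$$\|\theta\|=\max_{0\le|\alpha|\le r}\ \sup_{x\in \operatorname{int}(\mathbb X)}|D^\alpha\theta(x)|.$$
Since $\mathbb X$ is the closure of its interior, $|\theta(x)|\le\|\theta\|$ for all $x\in\mathbb X$. We write $B(\theta,\rho)$ for the open ball with center $\theta$ and radius $\rho$.

- **The fuzzy systems.** $\Theta_m\subset\Theta$ is a class of FSs with $m$ rules. The sequence $\{\Theta_m\}$ has the *universal approximation (UA) property* if every element of $\Theta$ is the limit in norm of a sequence whose $m$-th term lies in $\Theta_m$.

- **The estimator.** Given data $(X_t,Y_t)$, $t=1,\dots,n$, and a possibly data-driven number of rules $\hat m=\hat m_n$, the estimator $\hat\theta$ is any minimizer of a sample criterion $Q_n$ over $\Theta_{\hat m}$.

If $\hat m$ or $\hat\theta$ fails to be measurable, $P$ is read as outer probability. The proof is unaffected, since it uses only monotonicity and subadditivity for events involving them.

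## 4 Consistent learning with fuzzy systems

Theorems 1 and 2 below, with their assumptions, are those of Landajo (2007), and we keep his numbering.

### 4.1 Least squares

The observations satisfy

$$
Y_t=\theta^*(X_t)+\sigma^*(X_t)\varepsilon_t,\qquad t=1,2,\dots \tag{2}
$$

**Assumption 1.** (**i**) The pairs $(X_t,\varepsilon_t)$ are i.i.d. on a complete probability space, and $\{X_t\}$ is independent of $\{\varepsilon_t\}$. (**ii**) $E\varepsilon_t=0$ and $E\varepsilon_t^2=\sigma_\varepsilon^2<\infty$. (**iii**) $X_t$ takes values in the set $\mathbb X$ of Section 3, and its law $P_X$ gives positive mass to every nonempty open subset of $\mathbb X$.

**Assumption 2.** (**i**) $\Theta$ is compact for $\|\cdot\|$ and contains $\theta^*$. (**ii**) $\sigma^*:\mathbb X\to\mathbb R_+$ is continuous.

**Assumption 3.** (**i**) The sets $\Theta_m\subset\Theta$ are compact and have the UA property. (**ii**) $\hat m\xrightarrow{P}\infty$ as $n\to\infty$.

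**Assumption 4.** $\theta^*$ is the only minimizer over $\Theta$ of
$$Q(\theta)=\Sigma+\int_{\mathbb X}(\theta^*-\theta)^2\,dP_X,\qquad\text{where }\ \Sigma=\sigma_\varepsilon^2\int_{\mathbb X}(\sigma^*)^2\,dP_X .$$

**Theorem 1.** *Under (2) and Assumptions 1 to 4, let $\hat\theta$ minimize*
$$Q_n(\theta)=n^{-1}\sum_{t=1}^n[Y_t-\theta(X_t)]^2$$
*over $\Theta_{\hat m}$. Then $\|\hat\theta-\theta^*\|\xrightarrow{P}0$ as $n\to\infty$.* □

**Comments**

As Landajo observes, Assumption 4 follows from the others. Two distinct elements of $\Theta$ differ on an open subset of $\mathbb X$, and this set has positive mass.

The derivatives need no separate treatment, because the balls in the proof are balls for the $C^r$ norm. Compactness of the sets $\Theta_m$ only serves to ensure that $\hat\theta$ exists. Compactness of $\Theta$ is used once, to extract the subcover, and it cannot simply be dropped.

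**Example 1 (Failure without compactness).** Take $\mathbb X=[0,1]$, $r=0$, $\theta^*=0$ and $\sigma^*=1$. Let $X_t$ be uniform and let $\varepsilon_t=\pm1$ with equal probabilities. Let $\Theta$ be the closed unit ball of $C[0,1]$. Let $\Theta_m$ consist of its elements that are piecewise linear on $m$ equispaced nodes (constants, if $m=1$); these are FSs with triangular memberships. Choose $\hat m>n$ so large that the sample inputs are more than two grid steps apart, which is possible almost surely. Every assumption holds except compactness of $\Theta$. Yet some element of $\Theta_{\hat m}$ interpolates the data, so every minimizer does, and $\|\hat\theta-\theta^*\|=1$ for all $n$.

### 4.2 Conditional quantiles

Fix $q\in(0,1)$ and put $\ell_q[u]=q\max\{u,0\}+(1-q)\max\{-u,0\}$. Now $Y_t=\mu^*(X_t)+\sigma^*(X_t)\varepsilon_t$, and the target is the conditional quantile $\theta^*=\mu^*+c_q\sigma^*$, where $c_q$ is the $q$-th quantile of $\varepsilon_t$. (Landajo writes $\theta_q^*$ for this function.) Equivalently,

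$$
Y_t=\theta^*(X_t)+\sigma^*(X_t)(\varepsilon_t-c_q). \tag{3}
$$

**Assumption 1′.** Parts (i) and (iii) of Assumption 1 hold, $\varepsilon_t$ has median zero, and $E|\varepsilon_t|<\infty$.

**Assumption 4′.** $\theta^*$ is the only minimizer over $\Theta$ of
$$Q(\theta)=E\,\ell_q\big[\sigma^*(X_1)(\varepsilon_1-c_q)+\theta^*(X_1)-\theta(X_1)\big].$$

**Theorem 2.** *Under (3) and Assumptions 1′, 2, 3 and 4′, let $\hat\theta$ minimize*
$$Q_n(\theta)=n^{-1}\sum_{t=1}^n\ell_q[Y_t-\theta(X_t)]$$
*over $\Theta_{\hat m}$. Then $\|\hat\theta-\theta^*\|\xrightarrow{P}0$ as $n\to\infty$.* □

### 4.3 Dependent data and inexact training

The proof takes limits at only finitely many fixed functions, so another scalar limit theorem may replace the weak law. This gives the following supplement, which is not needed for Theorems 1 and 2. Landajo (2007) mentions the stationary ergodic case without proof.

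**Theorem 3.** *Take the setting and assumptions of Theorem 1 or Theorem 2, omitting Assumption 3(ii). In place of Assumption 1(i), suppose only that $\{(X_t,\varepsilon_t)\}$ is strictly stationary and ergodic, with $X_1$ independent of $\varepsilon_1$. Then for each $\eta>0$ there are constants $M$ and $\gamma>0$ such that, almost surely, for all sufficiently large $n$,*
$$
\|\tilde\theta-\theta^*\|<\eta\quad\text{whenever}\quad m\ge M,\ \ \tilde\theta\in\Theta_m,\ \ Q_n(\tilde\theta)\le\inf_{\Theta_m}Q_n+\gamma .
$$
□

In particular, $\hat\theta\to\theta^*$ almost surely if $\hat m\to\infty$ almost surely.

## 5 Concluding remarks

Under the assumptions of Section 4, both consistency theorems rest on one fact: on the right scale, the sample criterion is 1-Lipschitz for every sample. The same bound keeps the estimator away from wrong functions and absorbs the approximation error of the sieve. The argument gives no rate of convergence. It also does not cover sieves that leave the compact class, where Example 1 shows that some further restriction is required.

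## Appendix. Mathematical proofs

The only limit theorem used for Theorems 1 and 2 is the weak law of large numbers: averages of i.i.d. integrable real random variables converge in probability to their mean.

**Proof of Theorems 1 and 2.**

Put $(R_n,R)=(\sqrt{Q_n},\sqrt Q)$ for Theorem 1, and $(R_n,R)=(Q_n,Q)$ for Theorem 2. In both cases $\hat\theta$ minimizes $R_n$ over $\Theta_{\hat m}$, and for all $\theta,\theta'\in\Theta$,

$$
R_n(\theta)\le R_n(\theta')+\|\theta-\theta'\|. \tag{4}
$$

For least squares this is the triangle inequality for the norm $(n^{-1}\sum_t u_t^2)^{1/2}$, which is at most $\max_t|u_t|$. For quantiles it holds because the slopes of $\ell_q$ are $q$ and $q-1$.

For fixed $\theta$, $Q_n(\theta)$ is an average of i.i.d. variables. They are integrable by the moment condition on $\varepsilon_t$, since $\sigma^*$, $\theta^*$ and $\theta$ are bounded. Their mean is $Q(\theta)$: in Theorem 2 by definition, and in Theorem 1 because the cross term has mean zero. Hence $R_n(\theta)\xrightarrow{P}R(\theta)$.

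By Assumption 3 there are $\theta_m^*\in\Theta_m$ with $a_m=\|\theta_m^*-\theta^*\|\to0$, and $a_{\hat m}\xrightarrow{P}0$. Fix $\theta\in\Theta$ with $\theta\ne\theta^*$. Using (4), then the minimality of $\hat\theta$, then (4) again,

$$
\|\hat\theta-\theta\|\;\ge\;R_n(\theta)-R_n(\hat\theta)\;\ge\;R_n(\theta)-R_n(\theta^*_{\hat m})\;\ge\;R_n(\theta)-R_n(\theta^*)-a_{\hat m}. \tag{5}
$$

The last expression converges in probability to $2\rho(\theta):=R(\theta)-R(\theta^*)$, which is positive by Assumption 4 or 4′. Therefore $P\{\hat\theta\in B(\theta,\rho(\theta))\}\to0$.

Let $\eta>0$. The ball $B(\theta^*,\eta)$ and the balls $B(\theta,\rho(\theta))$, $\theta\ne\theta^*$, cover the compact set $\Theta$. So $B(\theta^*,\eta)$ and finitely many of the others, with centers $\theta_1,\dots,\theta_k$, already cover it. Thus

$$
P\{\|\hat\theta-\theta^*\|\ge\eta\}\;\le\;\sum_{j=1}^kP\{\hat\theta\in B(\theta_j,\rho(\theta_j))\}\;\longrightarrow\;0. \qquad\square
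$$

**Proof of Theorem 3.**

We use Birkhoff's theorem: averages of a stationary ergodic sequence of integrable real random variables converge almost surely to their mean (e.g., Durrett, 2019, Chapter 6). It gives $R_n(\theta)\to R(\theta)$ almost surely for each fixed $\theta$.

Take $\theta_1,\dots,\theta_k$ as above; they depend only on $\Theta$, $R$ and $\eta$. If $k=0$ there is nothing to prove. Otherwise put $s=\frac13\min_j\rho(\theta_j)$ and $\gamma=\min\{s,s^2\}$, and choose $M$ so that $a_m\le s$ for all $m\ge M$. Almost surely, for all large $n$,
$$R_n(\theta_j)-R_n(\theta^*)\ge2\rho(\theta_j)-s,\qquad j=1,\dots,k.$$
For such $n$, let $m$ and $\tilde\theta$ be as in the statement. Then $R_n(\tilde\theta)\le R_n(\theta_m^*)+s$, where for least squares we use $\sqrt{u+s^2}\le\sqrt u+s$. The chain (5) becomes
$$
\|\tilde\theta-\theta_j\|\ge R_n(\theta_j)-R_n(\theta^*)-a_m-s\ge2\rho(\theta_j)-3s\ge\rho(\theta_j).
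$$
So $\tilde\theta$ lies in none of the balls $B(\theta_j,\rho(\theta_j))$, and must lie in $B(\theta^*,\eta)$. □
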